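# On the Margin that Safety Constraints Force on Affine Systems: Limits of Relaxed In-Block Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed in-block controllability (RIBC) requires the interior states of a polytope $X$ of soft constraints to be mutually accessible inside a larger polytope of hard constraints. We ask how much room between the two is forced by the shape of $X$ alone. Let the margin $\lambda_m(X)$ be the infimum of the factors $\lambda\ge1$ for which *some* affine system with $m$ inputs is RIBC with respect to $X$ through $\lambda X$. For origin-symmetric $n$-dimensional polytopes and all $1\le m<n$, we find the worst margin up to absolute constants in two classes. It is $1+(n-m)/\sqrt n$ for polytopes with at most $32n$ vertices, and $\min\{\sqrt n,\sqrt{(n/m)\log(en/m)}\}$ for polytopes with at most $32n$ facets. Over all symmetric polytopes it has order $\sqrt n$ when $m/n$ is bounded away from one. Without symmetry, dilation about the barycenter by $O(\sqrt n\log^2n)$ always suffices. Boxes, in contrast, have margin one with a single input.

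## 1 Introduction

A safety specification often has two layers: a nominal region, which the state may leave during a transient, and a larger region, which it must never leave. Such a specification may be fixed before the plant and its actuators are designed. It is then useful to know whether any plant with the available number of actuators can meet it.

In-block controllability (IBC) is mutual accessibility of the states of a region without leaving that region. It arose in hierarchical control (Caines & Wei, 1998), and Helwa and Caines (2014) characterized it for affine systems on simplicial polytopes. Helwa and Schoellig (2016) construct IBC polytopes for a class of systems with $m\ge n/2$ inputs. The two-layer version, RIBC, is due to Helwa and Caines (2016). They show that a controllable linear system is RIBC with respect to (w.r.t.) any polytope $X$ with $0$ in its interior through some dilate $\lambda X$. They also give a planar system for which $\lambda$ cannot be close to one.

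In all of this work the system is given. In the planar example, the need for dilation comes from the system: another single-input system works on the same square with $\lambda$ arbitrarily close to one. We ask whether this is always so. *Can a polytope force a large dilation on every affine system with $m$ inputs, and how large?* We know of no earlier treatment of this question. The table gives our answer, with orders up to absolute constants and $1\le m<n$.

| Polytopes in $\mathbb R^n$ | Worst margin |
|---|---|
| symmetric, at most $32n$ vertices | order $1+(n-m)/\sqrt n$ |
| symmetric, at most $32n$ facets | order $\min\{\sqrt n,\sqrt{(n/m)\log(en/m)}\}$ |
| symmetric, with $m\le n/2$ | order $\sqrt n$ |
| barycenter at $0$, with $m\le n/2$ | between orders $\sqrt n$ and $\sqrt n\log^2n$ |

With few facets, a bounded margin is guaranteed exactly when $m$ is at least a fixed fraction of $n$. With few vertices, it is guaranteed exactly when all but $O(\sqrt n)$ directions are actuated.

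The lower bounds use random polytopes of the kind introduced by Gluskin (1981). The closest earlier results are those of Szarek (1983, 1986), who showed that such polytopes have basis constant of order $\sqrt n$ and that operators far from multiples of the identity have large norm on them; see also Mankiewicz and Szarek (1994). Those results concern operators defined on the whole space. A system with $m$ inputs supplies operators only on a subspace of codimension $m$. Extending them by a projection can cost a factor of order $\sqrt m$, which leaves no obstruction when $m$ is proportional to $n$. We therefore prove a rigidity theorem for linear relations (Theorem 4.2), which gives both sharp lower bounds. Other properties shared by all large subspaces or quotients, at the same scale $k/\sqrt n$, were studied by Figiel and Johnson (1980) and by Szarek and Tomczak-Jaegermann (2004).

Section 2 lists the results we quote. Section 3 reviews RIBC and gives a necessary condition and two constructions. Section 4 defines the margin and estimates it in three geometric cases. Section 5 contains examples, and Section 6 concludes.

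*Notation.* The interior of $X$ is $X^\circ$, its polar is $X^*$, and *symmetric* means $X=-X$. We write $\|x\|$ for the Euclidean norm, $D$ for its closed unit ball, and $B_1^N$, $B_\infty^N$ for the unit balls of $\|\cdot\|_1$, $\|\cdot\|_\infty$ in $\mathbb R^N$. For a matrix $M$, $\|M\|$ is the operator norm, $\|M\|_F$ the Frobenius norm, $\|M\|_\infty$ the largest $\ell_1$-norm of a row, and $s_1(M)\ge s_2(M)\ge\cdots$ are the singular values. The projection $P_j$ keeps the first $j$ coordinates and sets the others to zero. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background

Define
$$\rho(N,m):=\min\Big\{1,\sqrt{\log(eN/m)/m}\Big\}.$$
We use the following known facts.

**(F1)** For each symmetric convex body $Y\subset\mathbb R^r$ there is a centered ellipsoid $E$ with $Y\subseteq E\subseteq\sqrt r\,Y$ (John, 1948).

**(F2)** For each finite set $\mathcal N\subset\mathbb R^n$ there is a linear map $G$ of rank at most $C\log(1+|\mathcal N|)$ with $\|x\|/2\le\|Gx\|\le2\|x\|$ on $\mathcal N$ (Johnson & Lindenstrauss, 1984).

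**(F3)** For $1\le m<n$, each subspace of $\mathbb R^n$ of codimension at most $m$ contains a vector $a$ with $\|a\|=1$ and $\|a\|_1\le C/\rho(n,m)$ (Garnaev & Gluskin, 1984; Foucart et al., 2010, Theorem 1.1).

**(F4)** If $P$ is an orthogonal projection in $\mathbb R^{16n}$ of rank at least $4n$, there is a set of $n$ coordinates such that $\|Pa\|\ge\|a\|/4$ for all $a$ supported on it. This is the Bourgain–Tzafriri restricted invertibility theorem, in the form of Spielman and Srivastava (2012) with parameter $1/2$.

**(F5)** A standard Gaussian matrix with at most $N$ rows and columns has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$ (Davidson & Szarek, 2001). A standard Gaussian vector $g\in\mathbb R^q$ satisfies $\mathbb P(\|g\|\le s\sqrt q)\le(\sqrt e\,s)^q$, as one sees by bounding its density.

The last two facts are needed only for nonsymmetric polytopes. Let $w(X):=\mathbb E\max_{x\in X}g\cdot x$.

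**(F6)** If the uniform distribution on a convex body $X\subset\mathbb R^n$, $n\ge2$, has mean $0$ and covariance $I$, then
$$D\subseteq X\subseteq(n+1)D,\qquad w(X)\le Cn\log^2n,\qquad w(X^*)\le C\log n .$$
See (10), (11) and Corollary 1.7 in the preprint of Bizeul and Klartag (2025). The inclusions are due to Kannan, Lovász and Simonovits, and the bound on $w(X)$ to E. Milman.

**(F7)** If $K\subseteq rD$, $K'\subseteq r'D$, and $\Gamma$ is a standard Gaussian matrix, then $\mathbb E\sup_{x\in K,h\in K'}h\cdot\Gamma x\le C(r\,w(K')+r'w(K))$ (Chevet's inequality; Vershynin, 2018). A function on $SO(n)$, $n\ge3$, that is $L$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-cnt^2/L^2}$ (Meckes, 2019).

## 3 Relaxed In-Block Controllability

Consider the system
$$\dot x=Ax+Bu+a,\qquad x\in\mathbb R^n,\quad \operatorname{rank}B=m, \tag{1}$$
with measurable inputs $u(t)\in\mathbb R^m$. Let $H:=\operatorname{Ker}B^T$, so $\dim H=n-m$. All polytopes are full-dimensional.

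**Definition 3.1 (Helwa & Caines, 2016).** Let $X\subseteq X'$ be polytopes. System (1) is *RIBC w.r.t. $X$ through $X'$* if every state of $X^\circ$ can be steered to every other in finite time inside $X'^\circ$, using inputs with one common bound.

We begin with a necessary condition. It is a resolvent estimate, as in the Hille–Yosida theorem. Mutual accessibility makes it valid for both signs of $t$.

**Lemma 3.1.** *Consider system (1) and a symmetric polytope $X$, and put $\|h\|_*:=\max_{x\in X}h\cdot x$. Suppose (1) is RIBC w.r.t. $X$ through a polytope $X'$ contained in a translate of $\lambda X$, where $\lambda\ge1$. Then $A^T$ is injective on $H$, and for all $h\in H$ and $t\in\mathbb R$,*
$$\|h\|_*\le\lambda\|h+tA^Th\|_*,\qquad \|h-tA^Th\|_*\le3\lambda\|h+tA^Th\|_*. \tag{2}$$

*Proof.* Let $0\ne x\in X^\circ$. Steering from $x$ to $-x$ and back repeatedly gives a periodic trajectory in $X'$. Let $\xi_\pm$ be its time shifts with $\xi_\pm(0)=\pm x$. Then $\xi:=(\xi_+-\xi_-)/2$ stays in $\lambda X$, and $\xi(0)=x$.

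For $h\in H$, the function $f:=h\cdot\xi$ satisfies $\dot f=A^Th\cdot\xi$. Integrating the derivative of $e^{-s}f(-ts)$ gives
$$h\cdot x=\int_0^\infty e^{-s}(h+tA^Th)\cdot\xi(-ts)\,ds\le\lambda\|h+tA^Th\|_* .$$
This proves the first inequality. The second follows from $h-tA^Th=2h-(h+tA^Th)$.

If $h\in H$ and $A^Th=0$, then $h\cdot\xi_+$ is periodic with constant derivative, so it is constant. Hence $h\cdot x=-h\cdot x$ on $X^\circ$, and $h=0$. ∎

For sufficient conditions we take $a=0$ and $0\in X^\circ$. An *excursion through $x$* is a compactly supported Lipschitz curve $\xi:\mathbb R\to\mathbb R^n$ with $\xi(0)=x$ and $\dot\xi-A\xi\in\operatorname{Im}B$ almost everywhere.

Suppose each vertex of $X$ has an excursion in $\mu X$. Convex combinations give every point of $X$ such an excursion, with a common input bound. A point of $X^\circ$ lies in $\theta X$ for some $\theta<1$, so it has an excursion in $(\mu X)^\circ$. We can follow one excursion down to $0$ and another out from $0$. Thus the system is RIBC w.r.t. $X$ through $\mu X$.

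**Definition 3.2.** Let $\mu\ge1$. A polytope $Y$ with $0\in Y^\circ$ is *$\mu$-steerable* if, for each $\mu'>\mu$, there is a single-input linear system for which every vertex of $Y$ has an excursion in $\mu'Y$.

**Lemma 3.2.** *Let $\mu\ge1$. A polytope $Y\subset\mathbb R^r$ with $0\in Y^\circ$ is $\mu$-steerable if either of the following holds:*

*(i) $Y\subseteq E\subseteq\mu Y$ for a centered ellipsoid $E$;*

*(ii) in some linear coordinates, $P_jY\subseteq\mu Y$ for all $j$.*

*In case (ii) the system can be taken to be $\dot y_i=\kappa_iy_{i+1}$ for $i<r$, $\dot y_r=u$, with $\kappa_i>0$.*

*Proof.* The two constructions are given in the appendix. ∎

Each further input lets us discard one dimension.

**Lemma 3.3.** *Consider a polytope $X\subset\mathbb R^n$ with $0\in X^\circ$ and a linear surjection $Q:\mathbb R^n\to\mathbb R^{n-m+1}$. If $Y:=QX$ is $\mu$-steerable, then for each $\lambda>\mu$ some linear system with $m$ inputs is RIBC w.r.t. $X$ through $\lambda X$.*

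*Proof.* Fix $\mu<\mu'<\lambda$ and coordinates $x=(y,z)$ with $y=Qx$. Give $y$ the single-input dynamics of Definition 3.2, and let the remaining $m-1$ inputs be $\dot z$. Triangulate $Y$ with $0$ as a vertex. Lifting the vertices to $X$ and interpolating gives a Lipschitz map $\psi:Y\to X$ with $Q\psi(y)=y$ and $\psi(0)=0$.

Let $v$ be a vertex of $X$ and let $\eta$ be an excursion through $Qv$ in $\mu'Y$. Put $\zeta:=\mu'\psi(\eta/\mu')$, $\chi(t):=\max\{0,1-|t|/\tau\}$, and
$$\xi(t):=\zeta(t)+\chi(t)(v-\zeta(0)).$$
Since $Q\xi=\eta$, this is an excursion through $v$. For $|t|\ge\tau$ it lies in $\mu'X$. For $|t|\le\tau$ it differs by $O(\tau)$ from $\chi v+(1-\chi)\zeta(0)\in\mu'X$. So it lies in $\lambda X$ for small $\tau$. ∎

**Example 3.1.** Let $\dot x_1=x_2+u$, $\dot x_2=u$, and $X=[-1,1]^2$. Helwa and Caines (2016, Examples 3.1 and 4.1) show that $\lambda>1.8$ is necessary and that $\lambda=2.5$ suffices.

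The threshold is exactly $2$. Taking $h=(1,-1)$ and $t=1$ in (2) gives $\lambda\ge2$. In the coordinates $(x_1-x_2,x_2)$ the system is a double integrator and $P_1X\subseteq2X$. The gain $\kappa_1$ in Lemma 3.2(ii) can be removed by rescaling time and input, so every $\lambda>2$ works.

In the original coordinates, however, $P_1X\subseteq X$. Hence the system $\dot x_1=x_2$, $\dot x_2=u$ works for every $\lambda>1$. ◁

## 4 The Margin of a Polytope

Example 3.1 suggests isolating the part of the dilation that no choice of system removes.

**Definition 4.1.** For a polytope $X\subset\mathbb R^n$ with $0\in X^\circ$, the *margin* $\lambda_m(X)$ is the infimum of all $\lambda\ge1$ such that some system (1) with $m$ inputs is RIBC w.r.t. $X$ through $\lambda X$.

The margin is invariant under linear changes of coordinates and is nonincreasing in $m$. From now on $1\le m<n$. By (F1) and Lemmas 3.2 and 3.3,
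$$\lambda_m(X)\le\sqrt{n-m+1}\qquad\text{for symmetric }X. \tag{3}$$

For the lower bounds, let $N=16n$ and let $Z$ be a uniformly random $n$-dimensional subspace of $\mathbb R^N$, with orthogonal projection $P_Z$. We identify $Z$ isometrically with $\mathbb R^n$ and put
$$X_v:=P_ZB_1^N,\qquad X_f:=Z\cap B_\infty^N .$$
These polytopes are polar to each other. The first has at most $32n$ vertices and the second at most $32n$ facets.

By (2), the map $h+tA^Th\mapsto h-tA^Th$ has norm at most $3\lambda$ for every $t$. We first show that for a suitable $t$ it turns many directions through a right angle without shortening them, whatever time scales $A$ contains.

**Lemma 4.1.** *Let $n\ge2$, let $T:H_0\to\mathbb R^n$ be an injective linear map on a subspace $H_0\subseteq\mathbb R^n$ of dimension $d\ge1$, and let $k=\lceil d/8\rceil$. There exist $t\ne0$, vectors $p_i\in H_0$, numbers $\theta_i\in[0,1]$, and an orthonormal family $v_1,\dots,v_k,w_1,\dots,w_k$ such that*
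$$p_i+tTp_i=\theta_iv_i,\qquad p_i-tTp_i=w_i\qquad(i=1,\dots,k). \tag{4}$$

*Proof.* Let $1/t$ be a median singular value of $T$. The symmetric form $p\cdot p'-t^2Tp\cdot Tp'$ has at most $d/2$ eigenvalues of each strict sign. It therefore vanishes on a subspace of dimension at least $d/2$. The skew form $Tp\cdot p'-p\cdot Tp'$ vanishes on a further subspace $H_1$ of dimension at least $d/4$. Thus
$$(p+tTp)\cdot(p'-tTp')=0\qquad(p,p'\in H_1).$$

The form $p\cdot Tp'$ is symmetric on $H_1$. Diagonalize it in an orthonormal basis $(p_i)$. Then
$$(p_i\pm tTp_i)\cdot(p_j\pm tTp_j)=2\delta_{ij}(1\pm t\,p_i\cdot Tp_i).$$
After changing the sign of $t$ if necessary, $t\,p_i\cdot Tp_i\le0$ for at least $k$ indices. Keep $k$ of them, and rescale each $p_i$ so that $\|p_i-tTp_i\|=1$. This gives (4). For indices with $\theta_i=0$, choose the $v_i$ to complete the orthonormal family, which is possible since $2k\le n$. ∎

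Next we show that $Z$ admits no such map of small norm. We allow a linear relation in place of a map, because the facet case needs one. Put $\beta:=1/100$.

**Theorem 4.2.** *There is an absolute constant $\varepsilon>0$ such that, with probability at least $1-e^{-n}$, the following holds for every $k\ge1$. Let $v_1,\dots,v_k,w_1,\dots,w_k\in Z$ be orthonormal, let $\theta_i\in[0,1]$, and let $R,S$ be $N\times N$ matrices with*
$$s_{N/2}(R)\ge\beta,\qquad Rw_i=\theta_iSv_i\quad(i=1,\dots,k). \tag{5}$$
*Then $\max\{\|R\|_\infty,\|S\|_\infty\}>\varepsilon k/\sqrt N$.*

*Proof.* Let $0<\varepsilon\le\beta/8$, to be fixed at the end, and put $\Lambda:=\varepsilon k/\sqrt N$. Let $\mathcal U_k$ be the set of $N\times2k$ matrices $U=[V\ W]$ whose columns are orthonormal and satisfy (5) for some $R$, $S$ and $\Theta=\operatorname{diag}(\theta_i)$ with $\|R\|_\infty,\|S\|_\infty\le\Lambda$. This set does not depend on $Z$. We must show that none of its members has all its columns in $Z$.

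If $\mathcal U_k\neq\emptyset$, then $\beta^2N/2\le\|R\|_F^2\le N\Lambda^2$. So we may assume $k\ge\sqrt N\ge\log N$.

*Step 1: rounding the relation.* We use a weighted form of Maurey's random approximation (Pisier, 1981). Fix $U\in\mathcal U_k$ with its $R,S,\Theta$. Let $\ell_j$ be the squared norm of row $j$ of $U$. Since $\sum_j\ell_j=2k$, there is a permutation $\sigma$ with $\ell_j\le2k/\sigma(j)$. Put $\delta_j:=\Lambda\sigma(j)/k^2$.

Let $M$ be the $2N\times N$ matrix with $R$ above $S$. Round its entries independently and without bias to adjacent multiples $M'_{ij}=\delta_jb_{ij}$, where $b_{ij}\in\mathbb Z$. Write $R',S'$ for the two blocks of $M'$. We have $\mathbb E|M'_{ij}|=|M_{ij}|$ and $\operatorname{Var}M'_{ij}\le\delta_j|M_{ij}|$. Hence
$$\begin{aligned}
\mathbb E\|(M'-M)U\|_F^2&\le\sum_{i,j}|M_{ij}|\delta_j\ell_j\le4N\Lambda^2/k=4\varepsilon^2k,\\
\mathbb E\|R'-R\|_F^2&\le N\Lambda\max_j\delta_j=\varepsilon^2N,\\
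\mathbb E\sum_{i,j}\sigma(j)|b_{ij}|&\le2Nk^2 .
\end{aligned}$$
By Markov's inequality, some outcome satisfies all of
$$\|(M'-M)U\|_F\le4\varepsilon\sqrt k,\qquad\|R'-R\|_F\le2\varepsilon\sqrt N,\qquad\sum_{i,j}\sigma(j)|b_{ij}|\le8Nk^2. \tag{6}$$

The second bound gives $s_{N/4+1}(R'-R)\le4\varepsilon\le\beta/2$. By Weyl's inequality,
$$s_{N/4}(R')\ge\beta/2. \tag{7}$$
Round the entries of $\Theta$ down to multiples of $1/k$, obtaining $\Theta'$. Since $RW=SV\Theta$,
$$R'W-S'V\Theta'=(R'-R)W+SV(\Theta-\Theta')+(S-S')V\Theta' .$$
Using (6) and $\|S\|_F\le\varepsilon k$, we get
$$\|R'W-S'V\Theta'\|_F\le9\varepsilon\sqrt k. \tag{8}$$

*Step 2: counting the rounded relations.* There are $N!\le e^{Nk}$ choices of $\sigma$ and $(k+1)^k\le e^{Nk}$ choices of $\Theta'$. Give an integer array $b$ the weight $\exp(-\sum\sigma(j)|b_{ij}|/k)$. Each array allowed by (6) has weight at least $e^{-8Nk}$. Summing all weights shows that their number is at most
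$$e^{8Nk}\Big(\prod_{j\ge1}\frac{1+e^{-j/k}}{1-e^{-j/k}}\Big)^{2N}\le e^{13Nk}.$$
Here the logarithm of the product is at most $k\int_0^\infty\log\coth(x/2)\,dx=\pi^2k/4$. Thus at most $e^{15Nk}$ triples $(R',S',\Theta')$ occur.

*Step 3: a net for $\mathcal U_k$.* Fix one triple. The linear map $(V,W)\mapsto R'W-S'V\Theta'$ acts on a space of dimension $2Nk$. Restricting it to $V=0$ and using (7) shows that it has at least $Nk/4$ singular values of size at least $\beta/2$. So every $U$ satisfying (8) is within $18\varepsilon\sqrt k/\beta$ of a fixed subspace of dimension $7Nk/4$.

The ball of radius $\sqrt{2k}$ in that subspace is covered by $(4/\varepsilon)^{7Nk/4}$ balls of radius $\varepsilon\sqrt k$. Enlarge these balls by $18\varepsilon\sqrt k/\beta$, and choose a point of $\mathcal U_k$ from each one that meets $\mathcal U_k$. Doing this for all triples gives a $C\varepsilon\sqrt k$-net $\mathcal N_k\subseteq\mathcal U_k$ in the Frobenius norm, with
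$$|\mathcal N_k|\le e^{15Nk}(4/\varepsilon)^{7Nk/4}.$$

*Step 4: the probability estimate.* Realize $Z$ as the kernel of a $15n\times N$ standard Gaussian matrix $G$. If $\|G\|\le3\sqrt N$ and $GU=0$ for some $U\in\mathcal U_k$, then $\|GU_0\|_F\le C\varepsilon\sqrt{Nk}$ for some $U_0\in\mathcal N_k$.

Each $U_0$ has orthonormal columns, so $GU_0$ is standard Gaussian in dimension $30nk=15Nk/8$. By (F5), the probability that such a $U_0$ exists is at most
$$e^{15Nk}(4/\varepsilon)^{7Nk/4}(C\varepsilon)^{15Nk/8}\le(C\varepsilon^{1/8})^{Nk}.$$
The constants do not depend on $\varepsilon$. Fix $\varepsilon$ so that the last expression is at most $e^{-Nk}$. The total failure probability is then at most $e^{-N/2}+\sum_{k\ge1}e^{-Nk}\le e^{-n}$. ∎

We call $Z$ *rigid* if it has the property in Theorem 4.2.

### 4.1 Symmetric polytopes with few vertices

Figiel and Johnson (1980) showed that large subspaces of $\ell_\infty^N$ contain good copies of $\ell_\infty^r$. We need a version that covers every $r$, and we prove it by elimination.

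**Theorem 4.3.** *If a symmetric polytope $X\subset\mathbb R^n$ has at most $2N$ vertices, where $N\ge n$ is arbitrary, then*
$$\lambda_m(X)\le1+8(n-m+1)\sqrt N/n .$$

*Proof.* Put $r:=n-m+1$ and $\gamma:=4\sqrt{rN}/n$. The claimed bound is $\mu:=1+2\gamma\sqrt r$. If $\gamma>1$, it follows from (3). So assume $\gamma\le1$, which implies $r\le n/16$.

Write $X=\operatorname{co}\{\pm x_1,\dots,\pm x_N\}$. The space $E:=\{(h\cdot x_j)_{j\le N}:h\in\mathbb R^n\}$ has dimension $n$. Starting from the empty matrix, we construct $N\times i$ matrices $F_i$, for $i\le r$, with columns in $E$ and with these properties:

- (a) the $i$ standard unit vectors occur among the rows;
- (b) $\|F_i\|_F^2\le4iN/n$;
- (c) $\|F_i\|_\infty\le\mu$.

Given $F_i$, call a row *heavy* if its Euclidean norm is at least $\gamma$. By (b) there are at most $n/4$ heavy rows. The vectors of $E$ that vanish at the heavy rows and are orthogonal to the columns of $F_i$ form a subspace of dimension at least $n/2$. Let $P$ be the orthogonal projection onto it, and let $P_{jj}\ge n/(2N)$ be its largest diagonal entry. Then $z:=Pe_j/P_{jj}$ satisfies
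$$z_j=1=\|z\|_\infty,\qquad\|z\|^2\le2N/n .$$
Row $j$ of $F_i$, denoted $f^T$, is not heavy. Set $F_{i+1}:=[\,F_i-zf^T\ \ z\,]$.

Heavy rows, including those in (a), only gain a zero entry. Row $j$ becomes the new unit vector. Every remaining row has $\ell_1$-norm at most $2\gamma\sqrt i+1$. By orthogonality,
$$\|F_{i+1}\|_F^2=\|F_i\|_F^2+\|z\|^2(\|f\|^2+1)\le\|F_i\|_F^2+4N/n .$$
So (a)–(c) persist.

The columns of $F_r$ define a linear map $Q:\mathbb R^n\to\mathbb R^r$ that sends $x_j$ to row $j$. By (a) and (c), $B_1^r\subseteq QX\subseteq\mu B_1^r$. Hence $P_jQX\subseteq\mu QX$ for all $j$, and Lemmas 3.2(ii) and 3.3 apply. ∎

The main result for this case shows that the bound has the right order when $N=16n$.

**Theorem 4.4.** *If $Z$ is rigid, then for all $1\le m<n$,*
$$\lambda_m(X_v)\ge c\big(1+(n-m)/\sqrt n\big).$$
*Consequently the supremum of $\lambda_m$ over symmetric polytopes in $\mathbb R^n$ with at most $32n$ vertices has order $1+(n-m)/\sqrt n$.*

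*Proof.* Suppose a system (1) on $Z$ is RIBC w.r.t. $X_v$ through $\lambda X_v$. Here $\|h\|_*=\|h\|_\infty$ for $h\in Z$. By Lemma 3.1 we may apply Lemma 4.1 to $T=A^T|_H$, with $k=\lceil(n-m)/8\rceil$.

By (2), the map $h+tA^Th\mapsto h-tA^Th$ is well defined on $(I+tA^T)H$ and has $\ell_\infty$-operator norm at most $3\lambda$. Extend each of its coordinates to $\mathbb R^N$ by the Hahn–Banach theorem. This gives a matrix $S$ with $\|S\|_\infty\le3\lambda$, and (4) gives $w_i=\theta_iSv_i$.

Theorem 4.2 with $R=I$ now yields $3\lambda>\varepsilon(n-m)/(32\sqrt n)$. Together with $\lambda\ge1$ this proves the lower bound. The matching upper bound is Theorem 4.3. ∎

**Remark 4.1.** The least $\mu$ in Lemma 3.2(ii), taken over all coordinate systems, is the basis constant of a symmetric body. By Lemma 3.3 and Theorem 4.4, every $r$-dimensional linear image of $X_v$ has basis constant at least $cr/\sqrt n$. The case $r=n$ recovers the order $\sqrt n$ found by Szarek (1983).

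### 4.2 Symmetric polytopes with few facets

The upper bound here rests on a known estimate for sections of polytopes (see Gordon et al., 2007). We include a short derivation.

**Theorem 4.5.** *If a symmetric polytope $X\subset\mathbb R^n$ has at most $2N$ facets, where $N\ge n$ is arbitrary, then $\lambda_m(X)\le C\sqrt n\,\rho(N,m)$.*

*Proof.* By (F1), assume $D\subseteq X\subseteq\sqrt nD$. Then $X^*=\operatorname{co}\{\pm a_1,\dots,\pm a_N\}$ with $\|a_j\|\le1$. Put $s:=\lfloor c_0m/\log(eN/m)\rfloor$ for a small absolute constant $c_0$. If $s=0$, then $\rho(N,m)\ge\sqrt{c_0}$ and (3) suffices.

Otherwise let $\mathcal N$ be the set of averages of $s$ vectors $\pm a_j$, with repetitions allowed. Then
$$\log|\mathcal N|\le s\log(3eN/s)\le c_0m\big(2+\log(3/c_0)\big).$$
For small $c_0$, the map $G$ given by (F2) therefore has rank at most $m-1$.

Let $h\in X^*\cap\operatorname{Ker}G$. Write $h$ as the mean of a random vector with values $\pm a_j$, and let $h'\in\mathcal N$ be the average of $s$ independent copies. Then $\mathbb E\|h-h'\|\le1/\sqrt s$ and $\mathbb E\|Gh'\|\le2/\sqrt s$. Hence
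$$\|h\|\le\mathbb E\|h-h'\|+2\,\mathbb E\|Gh'\|\le5/\sqrt s .$$

Let $Y$ be the orthogonal projection of $X$ onto an $(n-m+1)$-dimensional subspace of $\operatorname{Ker}G$. Its support function lies between $(\sqrt s/5)\|h\|$ and $\sqrt n\,\|h\|$. Lemmas 3.2(i) and 3.3 give $\lambda_m(X)\le5\sqrt{n/s}$. ∎

To match the logarithm in this bound, we need many well-separated vectors of the kind supplied by (F3).

**Lemma 4.6.** *Let $N=16n$, and let $L\subseteq\mathbb R^N$ be a subspace of codimension $m<n$. There is an $N\times N$ matrix $R$ with rows in $L$ such that $\|R\|_\infty\le C/\rho(n,m)$ and $s_{N/2}(R)\ge\beta$.*

*Proof.* We choose $12n$ rows one at a time. At each step, apply (F4) to the projection onto the orthogonal complement of the rows already chosen. The resulting $n$-dimensional coordinate subspace meets $L$ in codimension at most $m$. By (F3), the intersection contains a unit vector of $\ell_1$-norm at most $C/\rho(n,m)$. Take it as the next row. Its distance from the span of the earlier rows is at least $1/4$.

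Complete the matrix with zero rows. Its $12n$ nonzero singular values have product at least $4^{-12n}$, and their squares sum to $12n$. By the arithmetic–geometric mean inequality, the largest $8n$ have product at most $(3/2)^{4n}$. Therefore
$$4^{-12n}\le(3/2)^{4n}s_{8n}(R)^{4n},$$
which gives $s_{8n}(R)\ge1/96$. ∎

We can now prove the main result for this case.

**Theorem 4.7.** *If $Z$ is rigid, then for all $1\le m<n$,*
$$\lambda_m(X_f)\ge c\sqrt n\,\rho(n,m).$$
*Consequently the supremum of $\lambda_m$ over symmetric polytopes in $\mathbb R^n$ with at most $32n$ facets has order $\min\{\sqrt n,\sqrt{(n/m)\log(en/m)}\}$.*

*Proof.* Suppose a system (1) on $Z$ is RIBC w.r.t. $X_f$ through $\lambda X_f$. Now
$$\|h\|_*=\min\{\|y\|_1:y\in\mathbb R^N,\ P_Zy=h\}.$$
Since $A^T$ is injective on $H$, there is an invertible map $T:Z\to Z$ with $T^Th=A^Th$ for $h\in H$. Apply Lemma 4.1 to $T$ on all of $Z$, with $k=\lceil n/8\rceil$.

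By (2), $I+tA^T$ is injective on $H$. So
$$L:=\{y\in\mathbb R^N:P_Zy\in(I+tA^T)H\}$$
has codimension $m$. Take $R$ from Lemma 4.6. For each row $y$ of $R$, write $P_Zy=h+tA^Th$ with $h\in H$. By (2) there is a vector $y'$ with
$$P_Zy'=h-tA^Th,\qquad\|y'\|_1\le3\lambda\|y\|_1 .$$
Let $S$ be the matrix with these rows $y'$. By (4),
$$y\cdot w_i=h\cdot(I+tT)(I-tT)p_i=h\cdot(I-tT)(I+tT)p_i=\theta_i\,y'\cdot v_i .$$
Thus (5) holds, and Theorem 4.2 gives $3C\lambda/\rho(n,m)>\varepsilon\sqrt n/32$. The matching upper bound follows from Theorem 4.5, since $\rho(16n,m)\le2\rho(n,m)$. ∎

**Remark 4.2.** Theorems 4.4 and 4.7 use the system only through Lemma 3.1. Their lower bounds therefore hold when the hard constraint set is any polytope contained in a translate of $\lambda X$. They also hold if the input bound may depend on the pair of states, since the proof of that lemma treats one pair at a time.

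### 4.3 Arbitrary polytopes

Without symmetry, John's ellipsoid gives only the bound $n$. A chain of integrators in random coordinates does much better.

**Theorem 4.8.** *Let $1\le m<n$.*

*(i) If $m\le(1-\delta)n$ with $\delta>0$, the supremum of $\lambda_m$ over all symmetric polytopes in $\mathbb R^n$ lies between $c\delta\sqrt n$ and $\sqrt n$.*

*(ii) Every polytope $X\subset\mathbb R^n$ with barycenter $0$ satisfies $\lambda_m(X)\le C\sqrt n\log^2n$.*

*Proof.* Part (i) follows from (3) and Theorem 4.4.

For (ii), we adapt to projections the use of Chevet's inequality that Bizeul and Klartag (2025) make for rotations. Choose linear coordinates as in (F6), and define
$$\varphi(M):=\max_{x\in X,\,h\in X^*}h\cdot Mx,$$
so that $MX\subseteq\varphi(M)X$. The function $\varphi$ is convex, positively homogeneous and $(n+1)$-Lipschitz in the operator norm, and $\varphi(I)=1$.

By Lemma 3.2(ii) and monotonicity in $m$, it suffices to find $U\in SO(n)$ with $\varphi(UP_jU^T)\le C\sqrt n\log^2n$ for all $j<n$. Since $\varphi(P_j)\le n+1$, we may assume that $n$ is large.

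Let $\Gamma$ be a standard Gaussian $n\times n$ matrix. By (F6) and (F7), $\mathbb E\varphi(\Gamma+\Gamma^T)\le Cn\log^2n$. For uniformly random $U\in SO(n)$, the function
$$\Phi(d):=\mathbb E\varphi(U\operatorname{diag}(d)U^T)$$
is convex and invariant under permutations of $d$. Let $\bar d$ be the expected vector of eigenvalues of $\Gamma+\Gamma^T$, in decreasing order. Rotation invariance and Jensen's inequality give $\Phi(\bar d)\le Cn\log^2n$.

The partial sums $\Sigma_j:=\bar d_1+\dots+\bar d_j$ are concave in $j$ and vanish at $j=0$ and $j=n$. By the semicircle law, $\Sigma_{\lfloor n/2\rfloor}\ge cn^{3/2}$. Hence
$$\alpha_j:=\frac{\Sigma_j}{j}+\frac{\Sigma_j}{n-j}\ge c\sqrt n\qquad(0<j<n).$$
Averaging $\bar d$ within its first $j$ entries and within its last $n-j$ entries does not increase $\Phi$. The result is the diagonal of $\alpha_j(P_j-\frac jnI)$. Therefore
$$\mathbb E\varphi(UP_jU^T)\le1+\Phi(\bar d)/\alpha_j\le C\sqrt n\log^2n .$$

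The map $U\mapsto\varphi(UP_jU^T)$ is $2(n+1)$-Lipschitz. By (F7), it exceeds its mean by $C\sqrt{n\log n}$ with probability less than $1/n$. A union bound over $j$ completes the proof. ∎

## 5 Examples

**Example 5.1.** Let $X$ be invariant under sign changes of the coordinates, as a centered box or a cross-polytope is. Then $P_jX\subseteq X$ for all $j$, so $\lambda_1(X)=1$ in every dimension. The cube is at Banach–Mazur distance $\sqrt n$ from the ball, so being far from an ellipsoid does not force a large margin.

On the other hand, $X_f$ is a central section of a cube. For rigid $Z$ and $m\le\log n$, its margin has the largest possible order for a symmetric polytope, namely $\sqrt n$. Thus $16n$ two-sided linear constraints already produce the worst behavior. ◁

**Example 5.2.** Let $m=n/2$, the ratio for a fully actuated mechanical system. By Theorem 4.5, every symmetric polytope with at most $32n$ facets has margin bounded by an absolute constant. For rigid $Z$ this applies to $X_f$, while its polar $X_v$ has margin of order $\sqrt n$.

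This limits any method that enlarges a given polytope to an IBC polytope, such as Algorithm 1 of Helwa and Schoellig (2016). If a system with $n/2$ inputs is IBC on a polytope $X''$ with $X_v\subseteq X''\subseteq\lambda X_v$, then it is RIBC w.r.t. $X_v$ through $\lambda X_v$. Hence $\lambda\ge c\sqrt n$, whichever system and method are used. ◁

## 6 Conclusion

The shape of the soft constraints can by itself force a large gap between soft and hard constraints. For symmetric polytopes with at most $32n$ vertices, or at most $32n$ facets, we determined the worst margin up to absolute constants for every number of inputs. One random polar pair attains both orders. The lower bounds are nonconstructive and their constants are small, so they describe growth with dimension and say little about small plants.

Two gaps remain. For unrestricted symmetric polytopes with $n-m=o(n)$, our bounds $c(1+(n-m)/\sqrt n)$ and $\sqrt{n-m+1}$ need not match. For nonsymmetric polytopes, we do not know whether a logarithmic factor is necessary.

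## Appendix

**Proof of Lemma 3.2(i).** This is the standard damping construction; Helwa and Caines (2016, Remark 4.3) use ellipsoids in a similar way. Choose coordinates with $E=D$. Let $A$ be skew-symmetric and tridiagonal with ones on the superdiagonal, and let $b=e_r$. The pair $(A,b)$ is controllable.

Under $u=-b\cdot y$ we have $\frac d{dt}\|y\|^2=-2(b\cdot y)^2$. Since $A^T=-A$, the output $b\cdot y$ is observable, so $y(t)\to0$ by LaSalle's principle. Once $y$ is small enough, the minimum-energy input takes it to $0$ in unit time inside $D$. The same argument for $-A$ supplies the negative-time half of an excursion. So every vertex of $Y$ has an excursion in $D\subseteq\mu Y$. ∎

**Proof of Lemma 3.2(ii).** We separate time scales along the chain, an idea familiar from nested saturation designs (Teel, 1992). Put $K_i:=\kappa_1\cdots\kappa_i$. Each $f\in C_c^\infty(\mathbb R)$ gives an excursion
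$$J_jf:=\big(f,\ f'/K_1,\ \dots,\ f^{(j-1)}/K_{j-1},\ 0,\dots,0\big)$$
of the chain of length $j$.

We prove the following by induction on $j$. For every $\mu'>\mu$ there are $K_1,\dots,K_{j-1}>0$ and functions $f_v\in C_c^\infty(\mathbb R)$, one for each vertex $v$, such that $J_jf_v(0)=P_jv$ and $J_jf_v(t)\in\mu'Y$ for all $t$. The case $j=r$ is the lemma. For $j=1$, multiply $v_1$ by a bump function that has values in $[0,1]$ and equals $1$ at $0$.

For the step, fix $\mu<\mu'<\mu''$, take the data for $j$ and $\mu'$, and let $0<\delta<1$. We need a function $\psi\in C_c^\infty(\mathbb R)$ such that $\psi^{(i)}(0)=0$ for $i<j$, and such that $g:=\psi^{(j)}$ satisfies $g(0)=1$ and $-\delta\le g\le1$.

To construct it, start with a very narrow bump of height one at $0$. Its moments of orders $0,\dots,j-1$ on each half-line are as small as we like. Cancel them by adding smooth functions of size at most $\delta$ supported in $[1,2]$ and $[-2,-1]$, and call the result $g$. Its $j$-fold integral from $0$ is compactly supported and serves as $\psi$.

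Choose $K_j$ so that $|f_v^{(j)}|\le\delta K_j$ for all $v$. Put $\gamma_v:=v_{j+1}-f_v^{(j)}(0)/K_j$ and
$$\tilde f_v(t):=f_v(t)+\gamma_vK_j\tau^j\psi(t/\tau).$$
Then $J_{j+1}\tilde f_v(0)=P_{j+1}v$. As $\tau\to0$, uniformly in $t$,
$$J_{j+1}\tilde f_v(t)=J_jf_v(t)+\big(f_v^{(j)}(t)/K_j+\gamma_vg(t/\tau)\big)e_{j+1}+o(1).$$

For $|t|\ge2\tau$, this point is within $\delta+o(1)$ of $\mu'Y$. For $|t|\le2\tau$, we have $J_jf_v(t)=P_jv+o(1)$. The point is then within $O(\delta)+o(1)$ of the segment $[P_jv,P_{j+1}v]\subseteq\mu Y$, where the implied constant depends only on $Y$. Choosing first $\delta$ and then $\tau$ small keeps all the curves in $\mu''Y$. ∎

## References

- Bizeul, P., & Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Caines, P. E., & Wei, Y.-J. (1998). Hierarchical hybrid control systems: a lattice theoretic formulation. *IEEE Trans. Automat. Control*, 43.
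- Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- Figiel, T., & Johnson, W. B. (1980). Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 37.
- Foucart, S., Pajor, A., Rauhut, H., & Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 26.
- Garnaev, A. Y., & Gluskin, E. D. (1984). On widths of the Euclidean ball. *Soviet Math. Dokl.*, 30.
- Gluskin, E. D. (1981). The diameter of the Minkowski compactum is roughly equal to $n$. *Funct. Anal. Appl.*, 15.
- Gordon, Y., Litvak, A. E., Mendelson, S., & Pajor, A. (2007). Gaussian averages of interpolated bodies and applications to approximate reconstruction. *J. Approx. Theory*, 149.
- Helwa, M. K., & Caines, P. E. (2014). In-block controllability of affine systems on polytopes. *IEEE Conf. Decision and Control*.
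- Helwa, M. K., & Caines, P. E. (2016). On the control of affine systems with safety constraints: relaxed in-block controllability. arXiv:1610.09703.
- Helwa, M. K., & Schoellig, A. P. (2016). On the construction of safe controllable regions for affine systems with applications to robotics. arXiv:1610.01243.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*.
- Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26.
- Mankiewicz, P., & Szarek, S. J. (1994). Random Banach spaces. The limitations of the method. *Mathematika*, 41.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
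- Spielman, D. A., & Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190.
- Szarek, S. J. (1983). The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Math.*, 151.
- Szarek, S. J. (1986). On the existence and uniqueness of complex structure and spaces with "few" operators. *Trans. Amer. Math. Soc.*, 293.
- Szarek, S. J., & Tomczak-Jaegermann, N. (2004). Saturating constructions for normed spaces. *Geom. Funct. Anal.*, 14.
- Teel, A. R. (1992). Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems Control Lett.*, 18.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
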